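\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\krank}{krank}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\title{Coherence and Identifiability:\\ A short proof in the manner of Cauchy--Davenport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lim and Comon on
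existence and uniqueness in low-rank tensor approximation with bounded
coherence. The hard step is Kruskal's uniqueness theorem, which they quote. We
prove it, and its three-way generalization by Lovitz and Petrov, by one
rescaling, one induction on dimension, and one count of terms. The uniqueness
claim of Lim and Comon is false if read literally. We give counterexamples and
prove a corrected statement that contains everything their argument
establishes.

\medskip
\noindent\textbf{R\'esum\'e.}
Nous donnons une preuve courte et autonome, sous une forme corrig\'ee, du
th\'eor\`eme de Lim et Comon sur l'approximation tensorielle \`a coh\'erence
born\'ee. Elle contient une preuve compl\`ete du th\'eor\`eme de Kruskal.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

La diff\'erence de deux d\'ecompositions d'un m\^eme tenseur se partage en
sommes nulles minimales. Dans une telle somme de $N$ termes, les rangs des trois
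matrices de facteurs totalisent au plus $N+1$. Apr\`es normalisation, cette
in\'egalit\'e se d\'emontre comme celle de Cauchy--Davenport. Si la coh\'erence
est assez faible, chaque somme minimale apparie donc un terme de la premi\`ere
d\'ecomposition \`a un terme de la seconde, d'o\`u l'unicit\'e.

\section{Introduction}\label{sec:intro}

We revisit the main result of Lim and Comon \cite[Corollary~6.1]{LC}. It
concerns the approximation of a $3$-tensor by a sum of $r$ rank-one terms whose
three families of factors have coherence at most $\mu_1,\mu_2,\mu_3$. It asserts
that a best approximation exists and is unique when
$(\mu_1\mu_2\mu_3)^{-1/3}\ge\frac23(r+1)$. The existence half
\cite[Theorem~4.3]{LC} is a compactness argument. The uniqueness half
\cite[Theorem~5.6]{LC} is a reduction to Kruskal's theorem \cite{Krus}, and
nearly all the length of a complete proof lies there.

Kruskal's proof and its simplifications \cite{SS,Land} rest on his permutation
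lemma. Rhodes \cite{Rhodes} combines simultaneous diagonalization with an
induction over projections. There are algorithmic proofs \cite{DDL,BSS}, a proof
through the irreducible components of contraction varieties \cite{BL}, and a
spectral proof that uses a theorem of Lov\'asz on generic sections
\cite{Sivan}. The simplest proof we know, and the closest to ours, is that of
Lovitz and Petrov \cite{LP}. They bound the dimensions spanned by the factors of
a connected set of rank-one tensors, settling a conjecture of Lovitz
\cite{Lov}, and then count terms. To get the bound they show that connectedness
passes to the factors, construct an ear decomposition of a matroid, and prove
separate rank estimates for the first circuit and for each later ear.

We keep their final count and replace everything before it by two one-paragraph
arguments, Lemmas~\ref{lem:CD} and~\ref{lem:zero}. These use only rank--nullity,
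Lagrange interpolation, and a generic choice of two linear forms. The first is
the textbook proof of the Cauchy--Davenport inequality by Dyson's $e$-transform
\cite[\S5.1]{TV}, which Hou, Leung and Xiang \cite{HLX} adapted to subspaces and
Mirandola and Z\'emor \cite{MZ} to coordinatewise products. Our contribution is
the second argument, which shows that a rescaling turns the tensor problem into
one that this induction solves directly. We have not found this connection in
the literature.

The statement in \cite{LC} needs two corrections. First, its proof uses a lower
bound $1/\mu$ for the $k$-rank of $r$ vectors, which cannot hold when $\mu<1/r$.
In that range the conclusion itself can fail (Example~\ref{eg:proviso}). We add
a proviso, \eqref{eq:proviso} below, that is automatic whenever that bound is
valid. Second, what the argument shows to be unique is the decomposition of each
best approximant. The approximant itself need not be unique
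(Example~\ref{eg:tie}), although in the Frobenius norm it is so for almost every
tensor. Corollary~\ref{cor:final} gives the complete statement.

\section{Multisensor signal processing}\label{sec:app}

The motivating model \cite{SBG,LC} has $m$ translated copies of an array of $l$
sensors, which record $r$ narrowband far-field sources at $n$ instants.
Translating the array multiplies its response to a given source by a scalar.
Without noise, sensor $i$ of copy $j$ therefore reads
\[
a_{ijk}=\sum\nolimits_{p=1}^r\lambda_p\,u_{ip}v_{jp}w_{kp}
\]
at instant $k$. The unit vectors $\bu_p$ and $\bv_p$ depend on the position of
source $p$, and $\bw_p$ is its normalized waveform. Separating the sources means
recovering the $r$ summands from their sum, or from a noisy version of it.

\section{Tensor rank}\label{sec:def}

A \emph{rank-one} tensor in $\CC^{l\times m\times n}$ is a nonzero array
$\bu\otimes\bv\otimes\bw=(u_iv_jw_k)$. The \emph{rank} of $A$ is the least $r$
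for which there is a decomposition into rank-one terms
\begin{equation}\label{eq:dec}
A=\sum\nolimits_{p=1}^r T_p,\qquad
T_p=\lambda_p\,\bu_p\otimes\bv_p\otimes\bw_p\neq0 .
\end{equation}
We write $U,V,W$ for the matrices with columns $\bu_p,\bv_p,\bw_p$.

\begin{definition}
The decomposition \eqref{eq:dec} is \textbf{unique} if every expression of $A$
as a sum of at most $r$ rank-one tensors consists of $T_1,\dots,T_r$ in some
order.
\end{definition}

Uniqueness thus includes the assertion $\rank(A)=r$. A rank-one tensor
determines its factors up to scalars. So if we normalize to unit vectors and
$\lambda_p>0$, a unique decomposition is determined up to order and
\emph{unimodulus scaling}, that is, multiplication of $\bu_p,\bv_p,\bw_p$ by
three phases with product $1$.

\section{Existence}\label{sec:exist}

Without constraints, a best rank-$r$ approximation may fail to exist \cite{dSL}.
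The remedy of \cite{LC} is to keep the factors apart.

\begin{definition}
The \textbf{coherence} of a matrix $V$ with unit columns $\bv_p$ is
$\mu(V)=\max_{p\ne q}|\langle\bv_p,\bv_q\rangle|$. It is $0$ if there is only
one column, and we read $1/0$ as $\infty$.
\end{definition}

The \emph{bounded coherence approximation problem} is to attain
\begin{equation}\label{eq:approx}
\eta(A)=\inf\Bigl\{\Bigl\|A-\sum\nolimits_{p=1}^r\lambda_p\,
\bu_p\otimes\bv_p\otimes\bw_p\Bigr\|\;\Bigm|\;
\mu(U)\le\mu_1,\ \mu(V)\le\mu_2,\ \mu(W)\le\mu_3\Bigr\}.
\end{equation}
Here $\boldsymbol\lambda\in\CC^r$, the columns of $U,V,W$ are Euclidean unit
vectors, and the norm on tensors is arbitrary. We assume throughout that the
constraints can be met.

One standard estimate (cf.\ \cite{DE,GN}) contains all we need about coherence,
for uniqueness as well as existence.

\begin{lemma}\label{lem:gram}
If $\bv_1,\dots,\bv_s$ are unit vectors of coherence at most $\mu$, then
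\[
\Bigl\|\sum\nolimits_p\lambda_p\bv_p\Bigr\|_2^2\ge
\bigl(1-(s-1)\mu\bigr)\|\boldsymbol\lambda\|_2^2
\qquad\text{and}\qquad
\rank[\bv_1,\dots,\bv_s]\ge\min(s,1/\mu).
\]
\end{lemma}

\begin{proof}
Expand the square and use
$2|\lambda_p\lambda_q|\le|\lambda_p|^2+|\lambda_q|^2$. If the rank is $d<s$,
then $d+1$ of the vectors are dependent, and the first inequality applied to
them gives $d\mu\ge1$.
\end{proof}

The next proof is that of \cite{LC}, condensed.

\begin{theorem}\label{thm:exist}
If $(r-1)\mu_1\mu_2\mu_3<1$, and in particular if $\mu_1\mu_2\mu_3<1/r$, then
the infimum \eqref{eq:approx} is attained.
\end{theorem}

\begin{proof}
In the Frobenius inner product, the tensors $\bu_p\otimes\bv_p\otimes\bw_p$ are
unit vectors of coherence at most $\mu_1\mu_2\mu_3$. By Lemma~\ref{lem:gram} and
the equivalence of norms, $\boldsymbol\lambda$ is bounded along a minimizing
sequence. The admissible triples $(U,V,W)$ form a compact set, so a subsequence
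converges to a minimizer.
\end{proof}

\section{Uniqueness}\label{sec:unique}

Multiply vectors in $\CC^N$ coordinatewise, and let $\one=(1,\dots,1)$. Our
first lemma is a variant of \cite[Lemma~3.6]{MZ}. The transform in its proof is
the one used there, arranged so that no vector has to be inverted.

\begin{lemma}\label{lem:CD}
Let $K\subseteq\CC^N$ be a subspace containing no $0$--$1$ vector other than
$\mathbf0$ and $\one$. Let $X,Y\subseteq\CC^N$ be subspaces that contain $\one$
and satisfy $\bx\by\in K$ for all $\bx\in X$, $\by\in Y$. Then
\[
\dim X+\dim Y\le\dim K+1 .
\]
\end{lemma}

\begin{proof}
We induct on $\dim X$. Since $\one\in X$ we have $Y\subseteq K$, which settles
the case $\dim X=1$. Otherwise take a nonconstant $\bx_0\in X$. If
$\bx_0Y\subseteq Y$, then $Y$ contains every polynomial in $\bx_0$. By
interpolation it then contains the indicator vector of a level set of $\bx_0$,
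contrary to the hypothesis on $K$. So there is $\be\in Y$ with
$\bx_0\be\notin Y$. Put
\[
X'=\{\bx\in X\mid\bx\be\in Y\},\qquad Y'=Y+X\be .
\]
Both spaces contain $\one$, and for $\bx'\in X'$, $\bx\in X$, $\by\in Y$ we have
\[
\bx'(\by+\bx\be)=\bx'\by+\bx(\bx'\be)\in K .
\]
Multiplication by $\be$ maps $X$ onto $Y'/Y$ with kernel $X'$, so
$\dim X'+\dim Y'=\dim X+\dim Y$. As $\bx_0\notin X'$, the induction hypothesis
applies to $X',Y'$ and gives the result.
\end{proof}

Call a nonempty vanishing sum \emph{minimal} if no nonempty proper subsum
vanishes. The following inequality is known, being a consequence of the
splitting theorem of Lovitz and Petrov \cite[Corollary~10]{LP}. It is also
Lemma~\ref{lem:CD} after a rescaling.

\begin{lemma}\label{lem:zero}
If $\sum_{p=1}^N\bu_p\otimes\bv_p\otimes\bw_p=0$ is a minimal vanishing sum of
rank-one tensors, then
\[
\rank U+\rank V+\rank W\le N+1 .
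\]
\end{lemma}

\begin{proof}
Choose linear forms $f,g$ such that
\[
\sum\nolimits_{p\in S}f(\bu_p)\,g(\bv_p)\,\bw_p\ne\mathbf0
\qquad\text{whenever }\varnothing\ne S\subsetneq\{1,\dots,N\}.
\]
This is possible because, by minimality, each of these finitely many sums is a
nonzero polynomial function of $(f,g)$. Since $N\ge2$, the singletons show that
$f(\bu_p)g(\bv_p)\ne0$ for all $p$. Moving these scalars from $\bu_p,\bv_p$ into
$\bw_p$, we may assume $f(\bu_p)=g(\bv_p)=1$. Now the row spaces $X$ of $U$ and
$Y$ of $V$ contain $\one$, and $K=\ker W$ contains no $0$--$1$ vector other than
$\mathbf0$ and $\one$. The equations $\sum_pu_{ip}v_{jp}\bw_p=\mathbf0$ say that
any row of $U$ times any row of $V$ lies in $K$. Lemma~\ref{lem:CD} gives
$\rank U+\rank V\le N-\rank W+1$.
\end{proof}

What remains is the count of \cite[\S5]{LP}, with minimal vanishing sums in
place of matroid components. For the decomposition \eqref{eq:dec} and
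$S\subseteq\{1,\dots,r\}$, let
\[
d(S)=\rank U_S+\rank V_S+\rank W_S,
\]
where the subscript selects the columns indexed by $S$.

\begin{theorem}[Lovitz--Petrov]\label{thm:LP}
If $d(S)>2|S|+1$ whenever $|S|\ge2$, then \eqref{eq:dec} is unique.
\end{theorem}

\begin{proof}
Let $A=\sum_{q=1}^{r'}T'_q$ with $r'\le r$ and each $T'_q$ of rank one.
Partition the terms of $\sum_pT_p+\sum_q(-T'_q)=0$ into minimal vanishing sums.
Consider one of them, with $s$ terms $T_p$ and $t$ terms $-T'_q$. If $s\ge2$,
the hypothesis and Lemma~\ref{lem:zero} give $2s+1<s+t+1$, so $t>s$. If $s\le1$,
then $t\ge s$ because $s+t\ge2$. Thus $t\ge s$ in every part, with equality only
when $s=t=1$. Since $r'\le r$, every part has $s=t=1$, and the partition pairs
each $T_p$ with an equal $T'_q$.
\end{proof}

Recall that $\krank(U)$ is the largest $k\le r$ such that any $k$ columns of $U$
are independent. We state Kruskal's theorem in a form that accepts either
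$k$-ranks or reciprocal coherences.

\begin{theorem}[Kruskal]\label{thm:Krus}
Let $k_1,k_2,k_3\in(0,\infty]$. Suppose that, for all $s\le r$, any $s$ columns
of $U$, $V$, $W$ have rank at least $\min(s,k_1)$, $\min(s,k_2)$, $\min(s,k_3)$
respectively. If
\begin{equation}\label{eq:three}
k_1+k_2+k_3>2r+1,\qquad k_i+k_j>r+1\ \ (i\ne j),\qquad k_i>1\ \ (i=1,2,3),
\end{equation}
then \eqref{eq:dec} is unique. In particular it is unique if
$\krank(U)+\krank(V)+\krank(W)\ge2r+2$.
\end{theorem}

\begin{proof}
Let $|S|=s\ge2$. According as none, one, two or all of the $k_i$ exceed $s$, the
lower bound $\sum_i\min(s,k_i)$ for $d(S)$ is greater than $2r+1$, greater than
$s+r+1$, greater than $2s+1$, or equal to $3s$. Hence $d(S)>2s+1$, and
Theorem~\ref{thm:LP} applies. For the last assertion, $k$-ranks are at most $r$,
so the first inequality in \eqref{eq:three} implies the others.
\end{proof}

\begin{theorem}\label{thm:unique}
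Suppose the factors in \eqref{eq:dec} are unit vectors, with $\mu(U)\le\mu_1$,
$\mu(V)\le\mu_2$, $\mu(W)\le\mu_3$ and
\begin{equation}\label{eq:LC}
\frac1{\mu_1}+\frac1{\mu_2}+\frac1{\mu_3}\ge2r+2 .
\end{equation}
Then $\rank(A)=r$ and the decomposition is unique, provided that
\begin{equation}\label{eq:proviso}
\mu_i<1\quad\text{and}\quad\frac1{\mu_i}+\frac1{\mu_j}>r+1
\qquad\text{for all }i\ne j .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gram}, Theorem~\ref{thm:Krus} applies with $k_i=1/\mu_i$.
\end{proof}

All of this holds verbatim over $\mathbb R$. The proviso \eqref{eq:proviso}
follows from \eqref{eq:LC} when the three bounds are equal. It also follows, by
subtraction, when every $\mu_i\ge1/r$, which is the range where the inequality
$\krank\ge1/\mu$ of \cite[Lemma~5.5]{LC} is true. More generally it holds when
$\sum_i\min(r,1/\mu_i)\ge2r+2$, the hypothesis obtained by repairing that lemma.
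The proviso is absent from \cite[Theorem~5.6]{LC}, but neither of its
inequalities can be dropped, or even made non-strict.

\begin{example}\label{eg:proviso}
Let $\be_1,\be_2,\dots$ denote standard basis vectors.

(a) For $r=2$, the decomposition
$\be_1\otimes\be_1\otimes\bw+\be_2\otimes\be_2\otimes\bw$ has coherences
$0,0,1$. Any other real orthonormal basis of the plane may replace
$\be_1,\be_2$ without changing the sum.

(b) For $r=3$, let $\bv_p=(\cos\frac{p\pi}3,\sin\frac{p\pi}3)$. The
decomposition $\sum_{p=1}^3\be_p\otimes\bv_p\otimes\bv_p$ has coherences
$0,\frac12,\frac12$, so $1/\mu_2+1/\mu_3=r+1$. For any three pairwise
non-collinear $\bv'_q\in\CC^2$, the matrices $\bv'_q\otimes\bv'_q$ form a basis
of the symmetric $2\times2$ matrices. Expanding each $\bv_p\otimes\bv_p$ in such
a basis gives other three-term decompositions.

Both examples satisfy \eqref{eq:LC}. They still do, and remain non-unique, if
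the orthonormal families are perturbed slightly to make all coherences positive.
\end{example}

\section{Conclusion}\label{sec:conclude}

Combining the two halves gives the theorem of Lim and Comon, with their
constant.

\begin{corollary}\label{cor:final}
Let $A\in\CC^{l\times m\times n}$, and let $\mu_1,\mu_2,\mu_3>0$ satisfy
\begin{equation}\label{eq:final}
(\mu_1\mu_2\mu_3)^{-1/3}\ge\tfrac23(r+1).
\end{equation}
\begin{enumerate}
\item[(i)] Problem \eqref{eq:approx} has a solution.
\item[(ii)] If \eqref{eq:proviso} holds, then each solution, with its zero terms
discarded, is the unique decomposition of the tensor it represents. That tensor
therefore determines it up to order and unimodulus scaling.
\item[(iii)] In the Frobenius norm, for almost every $A$, all solutions
represent the same tensor.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $(r-1)\mu_1\mu_2\mu_3\le\frac{27}{8}(r+1)^{-2}<1$, so
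Theorem~\ref{thm:exist} applies.

(ii) The arithmetic--geometric mean inequality turns \eqref{eq:final} into
\eqref{eq:LC}. Conditions \eqref{eq:LC} and \eqref{eq:proviso} persist when $r$
decreases, so Theorem~\ref{thm:unique} applies to the nonzero terms.

(iii) This is a standard property of distance functions (cf.\ \cite{FO}). The
function $\eta$ is Lipschitz on a finite-dimensional real space, hence
differentiable almost everywhere by Rademacher's theorem. Let $B$ be a best
approximant at a point $A$ of differentiability. The function
$Z\mapsto\|Z-B\|_F^2-\eta(Z)^2$ is nonnegative and vanishes at $A$, so
$B=A-\frac12\nabla(\eta^2)(A)$.
\end{proof}

The exceptional set in (iii) cannot be removed, whatever $r$ and the coherence
bounds.

\begin{example}\label{eg:tie}
Let $l=m=n=r+1$ and $A=\sum_{i=1}^{r+1}\be_i\otimes\be_i\otimes\be_i$. In the
Frobenius norm, problem \eqref{eq:approx} is invariant under simultaneous
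permutations of the three bases, and under triples of diagonal unitary matrices
with product $I$. Only multiples of $A$ are fixed by all these maps. A unique
best approximant would thus be a multiple of $A$ of rank at most $r$, hence $0$.
But $\be_1\otimes\be_1\otimes\be_1$ is admissible and closer to $A$.
\end{example}

Because the proof works with ranks and not only $k$-ranks, it also tolerates
coherences of order $r^{-1/2}$ in all three factors. Precisely,
Corollary~\ref{cor:final} remains true with \eqref{eq:final} and
\eqref{eq:proviso} replaced by the single condition
\[
\mu_1^2+\mu_2^2+\mu_3^2<\frac3{2r+1}.
\]
Existence holds because $\mu_1\mu_2\mu_3<(2r+1)^{-3/2}$. For uniqueness, the
Gram matrix $G$ of $s$ unit vectors of coherence at most $\mu$ satisfies Welch's
bound \cite{Welch},
$\rank G\ge(\operatorname{tr}G)^2/\|G\|_F^2\ge s/(1+(s-1)\mu^2)$. For
$2\le|S|=s\le r$, the arithmetic--harmonic mean inequality then gives
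\[
d(S)\ge\frac{9s}{3+(s-1)(\mu_1^2+\mu_2^2+\mu_3^2)}
>\frac{9s}{3+3(s-1)/(2s+1)}=2s+1,
\]
and Theorem~\ref{thm:LP} applies.

In the model of Section~\ref{sec:app}, good separation of the sources in one
factor can thus make up for poorer separation in another, as Lim and Comon
observed. Example~\ref{eg:proviso} shows that this has a limit: the tensor model
alone cannot separate two sources with the same waveform, however small the
other two coherences are.

\end{document}
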